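# Composite Sorting under Misspecified Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With concave costs of skill gaps, the optimal assignment of workers to jobs depends on the technology. This paper determines how costly that assignment can become under a different technology. We consider finitely many types and costs that depend only on the distance $d$ between worker and job. Suppose an assignment is optimal for $d^\zeta$, where $0<\zeta<1$, and is evaluated under $d^q$, where $q>0$. Let $\beta>0$ solve $(2+\beta)^\zeta+\beta^\zeta=2$. The ratio of its cost to the minimum cost is bounded over all economies if and only if $q<\log 2/\log(2+\beta)$. Below this threshold we find the worst-case ratio exactly. At the threshold the ratio is logarithmic in the number of types, and above it the ratio is a power whose exponent we determine. The upper bounds hold in every metric space, and the lower bounds use a single layer on the line. Both rest on a structural result: when a strictly concave, unbounded cost undergoes an increasing convex or concave transformation, the worst economies are finite Cantor sets.

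**JEL-Codes**: C61, C78, J01

## 1 Introduction

In the assignment model of Becker (1973), a planner needs to know little about the technology, because one assignment is optimal for every supermodular output function. Boerma, Tsyvinski, Wang, and Zhang (2025), henceforth BTWZ, show that this changes when the cost of mismatch is concave in the skill gap. Optimal sorting then depends on the degree of concavity. Their Theorem 5 concerns the direction in which sorting moves when the cost undergoes a convex transformation. Their Theorem 6 shows that one assignment stays optimal for all power costs with exponent close enough to one. How close depends on the distributions of workers and jobs.

A natural question is how far such invariance extends without knowledge of the distributions. Exact optimality is too much to ask, as two workers and two jobs already show. In this paper we ask about approximate optimality. Workers are sorted optimally for one cost, but the true cost is another, either because the technology changed or because the planner had it wrong. The *loss* is the true cost of this assignment divided by the lowest attainable true cost. Throughout, there are finitely many types. Except in Proposition 4, underqualification and overqualification are penalized alike.

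Our first main result (Theorem 1) identifies the economies with the largest loss. The initial cost is any increasing, strictly concave, unbounded function of distance, and the true cost is an increasing convex or concave transformation of it. We show that it suffices to consider *Cantor economies*. These are built by repeatedly placing two economies side by side, at the distance that makes the planner indifferent about rematching across them. They have one-dimensional skills and a single layer, yet they are the worst case among economies in all metric spaces.

Our second main result (Theorem 2) solves the problem for power costs. Let the assignment be optimal for $d^\zeta$ with $0<\zeta<1$, and let the true cost be $d^q$ with $q>0$. Define $\beta>0$, $D$, and $\rho$ by

$$
(2+\beta)^\zeta+\beta^\zeta=2,\qquad D=\frac{\log 2}{\log(2+\beta)},\qquad \rho(q)=\frac{2-(2+\beta)^q}{\beta^q}. \tag{1}
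$$

Then $\zeta<D<1$. The worst-case loss over all economies is exactly $\rho(q)$ for $q\le\zeta$ and exactly $1/\rho(q)$ for $\zeta\le q<D$. With at most $k$ worker types, it has order $\log k$ for $q=D$ and order $k^{q/D-1}$ for $q>D$.

For example, an assignment that is optimal for the square root cost is within ten percent of optimal for every smaller exponent. Its loss stays bounded for each exponent below $0.8547\ldots$, and no bound exists from that exponent on. For $q\le1$ and skills on the line, the same results hold with $k$ equal to the number of pairs per layer. This is the quantity that BTWZ bound for normal mixtures, so we also obtain the worst-case order of the loss in the number of mixture components (Corollary 1).

Our third result (Theorem 3) keeps the initial power cost and allows a general transformation. Concave transformations always have bounded loss. For convex transformations, a single integral determines the worst-case loss up to a factor that depends only on $\zeta$.

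**Related Literature.** The geometry of transport with concave costs is due to Gangbo and McCann (1996) and McCann (1999), and the decomposition into layers to Aggarwal, Bar-Noy, Khuller, Kravets, and Schieber (1995). Juillet (2020) studies the limit as the exponent tends to one.

Buklei (2026) bounds how often the optimal matching changes with the exponent. That paper also gives three workers and three jobs for which positive sorting is lost and then regained as the exponent rises. The example conflicts with the concordance ordering in Theorem 5 of BTWZ. We use the class of transformations in that theorem but not its conclusion.

Closest in method is Reingold and Tarjan (1981). They show that greedy matching of $n$ points in a metric space can exceed the minimum total length by a factor of order $n^{\log_2(3/2)}$, and no more. Emek, Langner, and Wattenhofer (2015) extend this to approximately stable matchings, using Cantor sets with other ratios. We take from this work the use of Cantor sets as bad instances and the reduction to alternating cycles. These papers study matchings defined by comparisons of individual distances. Optimality for a concave cost is instead a condition on every subset of pairs, and the main step of our proof shows that binary structures are nevertheless extremal. That step adapts the argument with tight sets of a submodular function in Edmonds (1970).

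Caracciolo, D'Achille, Erba, and Sportiello (2020) and Ottolini and Steinerberger (2023) evaluate the layered positive matching and the greedy matching under concave costs. Holroyd, Janson, and Wästlund (2022) show that matchings that are optimal for concave power costs are approximately stable. We know of no earlier bound that is independent of the size of the economy for the loss from optimizing the wrong concave power. Hölder's inequality gives only $k^{|q/\zeta-1|}$ for $k$ workers of equal mass.

## 2 Model

### 2.1 Environment

Worker skills $x$ and job difficulties $z$ lie in a metric space with distance $d$. The leading case is the real line. An *economy* is a pair of distinct, finitely supported measures $F$ and $G$ with equal total mass, which describe workers and jobs. An *assignment* is a nonnegative measure $\pi$ on pairs $(x,z)$ with marginals $F$ and $G$.

The *initial cost* $c:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, strictly concave, and unbounded, with $c(0)=0$. The *true cost* is

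$$\hat c=\kappa\circ c,$$

where $\kappa$ is continuous and strictly increasing, satisfies $\kappa(0)=0$, and is either convex or concave. We maintain these assumptions unless we say otherwise.

**Discussion.** In BTWZ, output equals a worker term plus a job term minus the cost of the skill gap. The first two terms do not depend on the assignment, so we measure the loss on the cost alone. When their two exponents $\zeta_p$ and $\zeta_u$ equal a common value $\zeta$, their cost is proportional to $d^\zeta$. A change of exponent from $\zeta$ to $q$ corresponds to $\kappa(u)=u^{q/\zeta}$.

### 2.2 Planning Problem

An assignment is *optimal* if it minimizes $\int c(d(x,z))\,\mathrm d\pi$. Its true cost is $\hat C(\pi)=\int\hat c(d(x,z))\,\mathrm d\pi$.

**Definition 1.** The *loss* of an economy is

$$\max_{\pi\text{ optimal}}\ \frac{\hat C(\pi)}{\min_\sigma\hat C(\sigma)},$$

where $\sigma$ ranges over all assignments. The *worst-case loss* $R_k$ is the supremum of the loss over all economies, in all metric spaces, with at most $k$ worker types. We write $R_\infty=\sup_kR_k$.

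On the line, let $H$ be the difference between the distribution functions of workers and jobs. Take a height $h$ that is not a value of $H$. The *layer* at $h$ has one worker wherever $H$ jumps up across $h$ and one job wherever $H$ jumps down across $h$. We use the following form of the known decomposition into layers, which we prove in Appendix A.1 for completeness.

**Lemma 1.** *Layering.* On the line, every optimal assignment consists of pairs at distance zero together with an integral, over heights, of optimal one-to-one assignments of the layers. If $\hat c$ is concave, the minimum true cost is the integral of the minimum true costs of the layers.

## 3 Cantor Economies

This section introduces the economies behind our lower bounds. We start with the square root cost.

Place workers at $0$ and $5$ and jobs at $4$ and $9$. Positive sorting costs $\sqrt4+\sqrt4$ and negative sorting costs $\sqrt9+\sqrt1$, so the planner is indifferent (see also Juillet, 2020).

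Now stretch this economy by a factor of four and place two copies at distance $9$ from each other. The workers are at $0,20,45,65$ and the jobs are at $16,36,61,81$. Positive sorting costs $4\sqrt{16}=16$. Alternatively, the lowest worker takes the highest job and every other worker takes the nearest job below. This costs $\sqrt{81}+\sqrt4+\sqrt9+\sqrt4=16$ as well. Under the linear cost, however, the two assignments cost $64$ and $98$. Repeating the construction makes the ratio arbitrarily large.

For a general cost and $u,v>0$, $g\ge0$, define

$$\Delta(u,v,g)=c(u)+c(v)-c(u+g+v)-c(g). \tag{2}$$

This function is strictly decreasing in $g$. By concavity, it is nondecreasing in $u$ and in $v$. It is positive at $g=0$ and negative at $g=\min(u,v)$. Hence it has a unique zero $g=\gamma(u,v)$, and

$$0<\gamma(u,v)<\min(u,v). \tag{3}$$

**Definition 2.** One worker at $x$ and one job at $z>x$ form a *Cantor economy* of length $z-x$. Given Cantor economies of lengths $u$ and $v$, place the second to the right of the first, at distance $\gamma(u,v)$. This *merger* is a Cantor economy of length $u+\gamma(u,v)+v$.

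A Cantor economy has unit masses at points $x_1<z_1<\dots<x_k<z_k$, so it consists of a single layer. We call $\ell_i=z_i-x_i$ its *links* and $g_i=x_{i+1}-z_i$, for $i<k$, its *gaps*. Its length is $L=z_k-x_1$.

The *positive assignment* $\pi^+$ pairs each $x_i$ with $z_i$. The *rotation* $\pi^\circ$ pairs $x_{i+1}$ with $z_i$ for $i<k$, and pairs $x_1$ with $z_k$. Their true costs are

$$\hat C(\pi^+)=\sum_{i=1}^k\hat c(\ell_i),\qquad \hat C(\pi^\circ)=\sum_{i=1}^{k-1}\hat c(g_i)+\hat c(L).$$

**Lemma 2.** *Indifference.* In a Cantor economy, both $\pi^+$ and $\pi^\circ$ are optimal. Either one can be made the unique optimal assignment by an arbitrarily small displacement of the jobs.

The proof is in Appendix A.2.

## 4 Characterizing the Worst Case

This section shows that Cantor economies determine the worst-case loss.

### 4.1 Necessary Conditions

Two assignments decompose into cycles whose pairs come alternately from one and from the other. Let the successive distances along such a cycle be

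$$\ell_1,\ g_1,\ \ell_2,\ g_2,\ \dots,\ \ell_k,\ g_k,$$

and lay these lengths out around a circle. We again call the $\ell_i$ links and the $g_i$ gaps. Let $E=\{1,\dots,k\}$. Deleting the gaps indexed by a nonempty set $S\subseteq E$ cuts the circle into $|S|$ pieces, which we call the *stretches* of $S$. Writing $|M|$ for the length of a stretch $M$, define

$$f(S)=\sum_{M\text{ stretch of }S}c(|M|)-\sum_{i\in S}c(g_i),\qquad f(\varnothing)=0. \tag{4}$$

**Lemma 3.** *Optimality on a Cycle.* If the gap pairs form an optimal assignment of the workers and jobs on the cycle, then $\varnothing$ minimizes $f$. If the link pairs do, then $E$ minimizes $f$.

For the first statement, we break the pairs in $S$ and join the two ends of each stretch. For the second, we rotate within each stretch. On the line, the latter comparison corresponds to the local matching indicators of Delon, Salomon, and Sobolevski (2012). The proof is in Appendix A.3.

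### 4.2 Characterization

**Theorem 1.** *Cantor Economies Are the Worst Case.* Under the assumptions of Section 2.1,

$$
R_k=\sup\frac{\hat C(\pi^\circ)}{\hat C(\pi^+)}\quad\text{if $\kappa$ is convex},\qquad\qquad
R_k=\sup\frac{\hat C(\pi^+)}{\hat C(\pi^\circ)}\quad\text{if $\kappa$ is concave},
$$

where the suprema are over Cantor economies with at most $k$ workers. The value $R_k$ is approached by single-layer economies on the line that have a unique optimal assignment. If $\hat c$ is concave, $R_k$ is also the supremum of the loss over economies on the line with at most $k$ pairs per layer.

We prove Theorem 1 in Appendix A.4. The proof holds the links of a cycle fixed and deforms the gaps without lowering the loss. First, we change the gaps monotonically until both $\varnothing$ and $E$ minimize $f$. Second, we make the costs of the gaps as unequal as possible while preserving this property.

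Concavity of $c$ makes $f$ submodular. We use this to show that the second deformation can stop only when the minimizers of $f$ contain a chain from $\varnothing$ to $E$ that adds one gap at a time. Read backwards, this chain is the sequence of mergers that builds a Cantor economy.

Theorem 1 of BTWZ states that, if workers and jobs follow mixtures of $n$ and $m$ normal distributions, each layer has at most $n+m-1$ pairs. This also holds after discretization on any finite set of skill levels, where mass is moved up to the next level and the top level receives the remaining tail.

**Corollary 1.** *Normal Mixtures.* Suppose $\hat c$ is concave. Over all discretizations of two normal mixtures with at most $n$ components each, the supremum of the loss lies between $R_n$ and $R_{2n-1}$.

## 5 Comparative Statics

We now let $c(d)=d^\zeta$ with $0<\zeta<1$. The number $\beta$ in (1) equals $\gamma(1,1)$. Write $\lambda=2+\beta$, so that $\lambda^D=2$.

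The function $s\mapsto2-\lambda^s-\beta^s$ is strictly concave and vanishes at $0$ and at $\zeta$. It has the sign of $\rho(s)-1$. Also, $\rho(s)>0$ exactly when $s<D$. Therefore $\zeta<D<1$ and

$$\rho\ge1\ \text{ on }[0,\zeta],\qquad 0<\rho\le1\ \text{ on }[\zeta,D),\qquad\rho(D)=0. \tag{5}$$

**Threshold for Bounded Loss.** The next result determines the worst case for every true exponent, including convex costs.

**Theorem 2.** *Worst-Case Loss with Power Costs.* Let $c(d)=d^\zeta$ and $\hat c(d)=d^q$, where $0<\zeta<1$ and $q>0$.

1. If $q\le\zeta$, then $R_\infty=\rho(q)$.
2. If $\zeta\le q<D$, then $R_\infty=1/\rho(q)$.
3. If $q=D$, then $1+\tfrac12\beta^D\lfloor\log_2k\rfloor\le R_k\le1+\ln k$ for all $k$.
4. If $q>D$, then $(k/2)^{q/D-1}\le R_k\le\frac{q}{q-D}\,k^{q/D-1}$ for all $k$.

The proof is in Appendix A.5. Its main step compares a merger of unequal economies with a merger of equal ones. The difference is a sum of five exponentials in the true exponent. It vanishes at $0$, $\zeta$, and $1$, and Descartes' rule of signs leaves no room for another zero.

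Repeated merging of equal economies produces a self-similar Cantor set of dimension $D$. When $q<D$, the true cost of the rotation comes mostly from its shortest pairs. When $q=D$, every scale contributes equally. When $q>D$, the longest pairs dominate. Setting $\beta=1$ and $q=1$ in the exponent $q/D-1$ gives the exponent $\log_2(3/2)$ that Reingold and Tarjan (1981) find for greedy matching.

The threshold is never small. The function $2-\lambda^s-\beta^s$ has positive slope at zero, which means $\beta(2+\beta)<1$. Hence $D>\log2/\log(1+\sqrt2)>0.786$ for every $\zeta\in(0,1)$.

**General Transformations.** The same number $D$ governs true costs that are not powers.

**Theorem 3.** *Worst-Case Loss with General True Costs.* Let $c(d)=d^\zeta$ with $0<\zeta<1$, and let $\hat c=\kappa\circ c$.

1. If $\kappa$ is concave, then $R_\infty\le\beta^{-\zeta}$.
2. If $\kappa$ is convex, then $\tfrac14\beta^D I\le R_\infty\le I$, where
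$$I=\sup_{b>0}\ \frac1{\hat c(b)}\int_0^1\hat c\big(b\,u^{-1/D}\big)\,\mathrm du.$$
In particular, the loss is bounded over all economies if and only if $I$ is finite.

The proof is in Appendix A.6.

**Layered Positive Sorting.** The assignment in Theorem 6 of BTWZ sorts positively within each layer. Unlike the optimal assignment for a fixed $\zeta<1$, it has no guarantee under $d^q$, $q<1$, that is uniform over economies. The same elementary example shows why we assume a symmetric cost.

**Proposition 4.** Let the true cost be $d^q$ with $0<q<1$. Over economies on the line with at most $k$ pairs per layer, the supremum of the ratio of the true cost of layered positive sorting to the minimum true cost is $k^{1-q}$. The same ratio is approached by assignments that are uniquely optimal for the asymmetric cost $(z-x)_+^{\zeta_p}/\zeta_p+(x-z)_+^{\zeta_u}/\zeta_u$, for any fixed $\zeta_p\ne\zeta_u$ in $(0,1)$.

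The proof is in Appendix A.7.

## 6 Quantitative Results

For the square root cost, the constants have closed forms:

$$\beta=\tfrac14,\qquad D=\frac{\log2}{\log(9/4)}\approx0.8548,\qquad\rho(q)=2\cdot4^q-9^q.$$

Table 1 evaluates Theorem 2 in this case.

**Table 1: Worst-Case Loss from Sorting with $\zeta=1/2$**

| True exponent $q$ | 0.10 | 0.25 | 0.40 | 0.60 | 0.70 | 0.80 | 0.85 | $D$ | 1 | 2 |
|---|---|---|---|---|---|---|---|---|---|---|
| Loss | 1.052 | 1.096 | 1.074 | 1.166 | 1.606 | 3.798 | 40.0 | $\log k$ | $k^{0.170}$ | $k^{1.340}$ |

*The first seven entries are $R_\infty$, rounded. The last three are the order of growth of $R_k$, with rounded exponents.*

The two directions of error have very different consequences. On $(0,1/2]$, the function $\rho$ peaks near $q=0.287$ at a value below $1.1$. By Theorem 3, no concave transformation of the square root cost has a loss above $2$. In contrast, the worst-case loss under a linear or quadratic true cost grows polynomially with the number of types.

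## 7 Conclusion

We determine how much can be lost by sorting workers for the wrong degree of concavity. For symmetric costs related by a convex or concave transformation, Cantor economies are the worst case. For power costs, the loss is bounded exactly when the true exponent is below the dimension of the self-similar Cantor set generated by the initial cost, and the best bound has a closed form. From that dimension on, the worst-case loss grows with the number of types, at the rate given in Theorem 2.

## A Proofs

We repeatedly use one standard fact. Any collection of pairs in the support of an optimal assignment is an optimal assignment of its own workers and jobs. Otherwise, rematching a small mass of these pairs would lower the total cost.

### A.1 Proof of Lemma 1

For a strictly concave cost, an optimal assignment pairs the common part of $F$ and $G$ at distance zero, and no two of its pairs have strictly interlacing endpoints (BTWZ, Lemmas 3 and 4). Remove the common part, so that no point carries both workers and jobs.

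Give a pair of mass $m$ the signed mass $m$ if $x<z$ and $-m$ if $z<x$. At a point $s$ outside the supports, $H(s)$ is the total signed mass of the pairs that pass over $s$. For a given pair, let $h_0$ be the total signed mass of the other pairs whose intervals contain its interval. Give the pair the band of heights $(h_0,h_0+m)$ if $x<z$, and the band $(h_0-m,h_0)$ if $z<x$.

Fix a worker $x$, and let $h_x$ be the signed mass that passes strictly over $x$. Since pairs do not interlace, each pair that passes over $x$ contains all pairs with endpoint $x$. List the pairs that go right from $x$ from longest to shortest. Their bands are consecutive and fill the heights from $h_x$ up to $H(x)$. In the same way, the bands of the pairs that go left fill the heights from $h_x$ down to $H(x-)$. The bands therefore partition the jump of $H$ at $x$, up to endpoints. The same argument applies at each job.

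Consequently, for almost every $h$, the pairs whose bands contain $h$ form a one-to-one assignment of the layer at $h$. This assignment is optimal by the fact above. Integrating over $h$ returns the original assignment.

If $\hat c$ is concave, apply this decomposition to the strictly concave cost $\hat c+\varepsilon c$. Its minimum is the integral of its minima over layers. Letting $\varepsilon\to0$ proves the last statement. ∎

### A.2 Proof of Lemma 2

Define $\phi$, up to an additive constant, by

$$\phi(z_i)-\phi(x_i)=c(\ell_i),\qquad\phi(z_i)-\phi(x_{i+1})=c(g_i).$$

We prove three claims by induction over mergers:

- (a) $\phi(z_k)-\phi(x_1)=c(L)$.
- (b) All values of $\phi$ lie between $\phi(x_1)$ and $\phi(z_k)$.
- (c) $\phi(z)-\phi(x)\le c(|z-x|)$ for every worker $x$ and every job $z$.

They are immediate for one worker. Consider a merger of economies of lengths $u$ and $v$ with gap $g=\gamma(u,v)$, and normalize $\phi(x_1)=0$. By induction, the values on the left part lie in $[0,c(u)]$. The values on the right part lie in $[c(u)-c(g),\,c(u)-c(g)+c(v)]$, and $\phi(z_k)$ is the upper endpoint. This endpoint equals $c(L)$ because $\Delta(u,v,g)=0$. Together with (3), this gives (a) and (b).

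For (c), it remains to treat a worker and a job in different parts. If $z$ is on the left and $x$ is on the right, the two ranges give $\phi(z)-\phi(x)\le c(g)\le c(x-z)$. If $x$ is on the left and $z$ is on the right, let $s\le u$ and $t\le v$ be their distances to the gap. Then

$$\phi(z)-\phi(x)\le c(s)-c(g)+c(t)\le c(s+g+t).$$

The first inequality is (c) for the two parts, and the second follows from $\Delta(s,t,g)\le\Delta(u,v,g)=0$.

By (c), every assignment costs at least $\sum_i\phi(z_i)-\sum_i\phi(x_i)$. By the definition of $\phi$ and by (a), both $\pi^+$ and $\pi^\circ$ attain this bound.

For uniqueness, fix one of the two assignments. Each job $z_i$ with $i<k$ is adjacent to its partner. Move each of these jobs slightly toward its partner. The cost of pairing the job with its partner falls. By strict concavity, the cost of pairing it with a more distant worker on the same side falls by strictly less. The cost of pairing it with a worker on the other side rises. Every other assignment differs from the chosen one at some job $z_i$ with $i<k$, so it is now strictly more costly. ∎

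### A.3 Proof of Lemma 3

A stretch begins and ends with a link, so its two ends are a worker and a job. By the triangle inequality, the distance between them is at most the length of the stretch.

Suppose the gap pairs are optimal and $S\ne\varnothing$. Pairing the two ends of each stretch rematches exactly the workers and jobs of the gaps in $S$. Hence $\sum_{i\in S}c(g_i)\le\sum_Mc(|M|)$, which says $f(S)\ge0$.

Suppose the link pairs are optimal and $S\ne\varnothing$. The workers and jobs in a stretch $M$ can be rematched along its gaps, with its two ends paired to each other. Hence

$$\sum_{\ell_i\text{ in }M}c(\ell_i)\le\sum_{g_i\text{ in }M}c(g_i)+c(|M|).$$

Summing over the stretches of $S$ and subtracting $\sum_{i\in E}c(g_i)$ gives $f(E)\le f(S)$. Finally, $f(E)=\sum_ic(\ell_i)-\sum_ic(g_i)\le0=f(\varnothing)$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

The main step concerns only the numbers $\ell_i$ and $g_i$ and the function (4).

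**Lemma 4.** *Reduction to a Cantor Economy.* Let $\ell_1,\dots,\ell_k>0$ and $g_1,\dots,g_k\ge0$.

1. If $\varnothing$ minimizes $f$ and $\kappa$ is convex, some Cantor economy whose links are a permutation of the $\ell_i$ has $\hat C(\pi^\circ)\ge\sum_i\hat c(g_i)$.
2. If $E$ minimizes $f$ and $\kappa$ is concave, some Cantor economy whose links are a permutation of the $\ell_i$ has $\hat C(\pi^\circ)\le\sum_i\hat c(g_i)$.

*Proof.* The links stay fixed throughout, and $f$ always refers to the gap vector under consideration.

*Step 1: Submodularity.* Let $S\ne\varnothing$ and $i\notin S$. Deleting gap $i$ cuts a stretch of $S$ into two stretches, of lengths $u,v>0$, and

$$f(S\cup\{i\})-f(S)=\Delta(u,v,g_i). \tag{6}$$

Enlarging $S$ can only shorten $u$ and $v$, so it cannot raise (6). For $S=\varnothing$, the increment is $c(T-g_i)-c(g_i)$, where $T$ is the length of the circle. This is at least any value of (6), because $\Delta(u,v,g_i)\le c(u)-c(g_i)$ and $u\le T-g_i$.

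Hence $f$ is submodular: $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. It follows that its minimizers are closed under unions and intersections. Moreover, if $g_i=0$, every increment from adding $i$ is strictly positive. Thus

$$g_i>0\quad\text{whenever $i$ belongs to a minimizer of }f. \tag{7}$$

*Step 2: Moving to a tie.* Call a gap vector *tied* if both $\varnothing$ and $E$ minimize $f$. We find a tied vector $g'$ with $g'\ge g$ coordinatewise in case 1 and $g'\le g$ in case 2.

In case 1, consider all $g'\ge g$ for which $f\ge0$. This set is closed. It is bounded because $f(E)\ge0$ gives $\sum_ic(g_i')\le\sum_ic(\ell_i)$ and $c$ is unbounded. Choose $g'$ in this set to maximize $\sum_ig_i'$. Suppose some $i$ belongs to no minimizer, and raise $g_i'$ slightly. Sets that contain $i$ keep a positive value of $f$, and the value on other sets does not fall. This contradicts the choice of $g'$. So the union of the minimizers is $E$, and $g'$ is tied.

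In case 2, consider the compact set of all $g'$ with $0\le g'\le g$ for which $E$ minimizes $f$. Choose $g'$ in this set to minimize $\sum_ig_i'$. Suppose some $i$ belongs to every minimizer. By (7) we can lower $g_i'$ slightly. This changes $f$ by the same amount on all sets that contain $i$, including $E$. The other sets had values strictly above $f(E)$ and still do. This contradicts the choice of $g'$. So the intersection of the minimizers is $\varnothing$, and $g'$ is tied.

*Step 3: Spreading the gaps.* Tied vectors satisfy $\sum_ic(g_i)=\sum_ic(\ell_i)$, so they form a compact set. By (7), all their coordinates are positive. Consider the tied vectors $g^*$ such that

$$\sum_i\theta(c(g_i^*))\ge\sum_i\theta(c(g_i'))\quad\text{for every continuous convex }\theta. \tag{8}$$

They form a compact set that contains $g'$. Choose $g^*$ in this set to maximize $\sum_ic(g_i^*)^2$. For this vector, call $S$ *tight* if $f(S)=0$. The tight sets are the minimizers of $f$.

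Fix $i\in E$. Let $P$ be the largest tight set that does not contain $i$, and let $Q$ be the smallest tight set that contains $P\cup\{i\}$. Both exist by Step 1, since $\varnothing$ and $E$ are tight. We claim that $Q=P\cup\{i\}$, and begin with two observations.

First, every tight set $X$ either is contained in $P$ or contains $Q\setminus P$. Indeed, if $i\notin X$ then $X\subseteq P$. If $i\in X$, then $X\cup P$ is tight and contains $P\cup\{i\}$, so it contains $Q$.

Second, if $P\ne\varnothing$, all gaps in $Q\setminus P$ lie in one stretch of $P$. To see this, split $Q\setminus P$ into parts $Q_1,\dots,Q_r$ according to the stretch of $P$ in which they lie. Deletions in different stretches do not interact, so

$$0=f(Q)-f(P)=\sum_{s=1}^r\big(f(P\cup Q_s)-f(P)\big).$$

Each term is nonnegative, so each $P\cup Q_s$ is tight. By minimality of $Q$, the part that contains $i$ is all of $Q\setminus P$.

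Now suppose $Q\setminus P$ contains some $j\ne i$. Raise the larger of $c(g_i^*)$ and $c(g_j^*)$ by a small $\varepsilon>0$ and lower the other by $\varepsilon$, breaking a tie arbitrarily. Since $c^{-1}$ is convex, $g_i^*+g_j^*$ does not fall. We check that the new vector is tied, using the first observation to list the cases.

- On a tight set that contains both $i$ and $j$, such as $E$, neither the stretches nor the total cost of the deleted gaps change. So $f$ remains zero.
- On a nonempty tight subset of $P$, the gaps $i$ and $j$ lie in the same stretch by the second observation. This stretch does not shrink and nothing else changes, so $f$ does not fall.
- On a set that is not tight, $f$ remains positive for small $\varepsilon$.

The new vector still satisfies (8) and has a strictly larger sum of squared costs. This contradiction proves the claim.

*Step 4: Recovering the mergers.* Let $S\subset S'$ be tight, and suppose $S'\setminus S$ has two distinct elements $i$ and $j$. By Step 3, there is a set $P$ with $i\notin P$ such that $P$ and $P\cup\{i\}$ are both tight. One of these two sets, say $X$, contains exactly one of $i$ and $j$. Then $S\cup(X\cap S')$ is tight and lies strictly between $S$ and $S'$. Hence there is a chain of tight sets

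$$\varnothing=S_0\subset S_1\subset\dots\subset S_k=E,\qquad|S_r|=r.$$

The equation $f(S_1)=0$ says that the first deleted gap is as long as the single remaining stretch. By (6), each later deletion cuts a stretch into stretches of lengths $u$ and $v$ separated by a gap of length $\gamma(u,v)$. At the end, the stretches are the individual links.

Reading the chain backwards, the stretch of $S_1$ is a Cantor economy with the given links. The distances in its rotation are exactly $g_1^*,\dots,g_k^*$. In case 1, use $g\le g'$ and (8) with $\theta=\kappa$. In case 2, use $g\ge g'$ and (8) with $\theta=-\kappa$. ∎

*Proof of Theorem 1.* Let $\Lambda_k$ denote the supremum over Cantor economies in the statement. Lemma 2 gives $R_k\ge\Lambda_k$. By continuity of $\hat c$, it also gives single-layer economies with a unique optimal assignment whose losses have supremum at least $\Lambda_k$. For the reverse inequality we may assume $\Lambda_k<\infty$.

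Take an economy with at most $k$ worker types, an optimal assignment $\pi$, and any assignment $\sigma$. Form a directed graph with one vertex for each worker type and a separate vertex for each job type. Send the mass of $\pi$ from workers to jobs and the mass of $\sigma$ from jobs to workers. Inflow equals outflow at each vertex, so this flow is a positive combination of simple directed cycles. Each cycle has at most $k$ workers, and its $\pi$-pairs are optimal for its workers and jobs. It suffices to show that, on each cycle, the true cost of the $\pi$-pairs is at most $\Lambda_k$ times that of the $\sigma$-pairs.

If $\kappa$ is convex, let the $\pi$-pairs be the gaps and the $\sigma$-pairs the links. By Lemma 3, $f\ge0$. This remains true if we add $\varepsilon>0$ to every link. Lemma 4 then gives $\sum_i\hat c(g_i)\le\Lambda_k\sum_i\hat c(\ell_i+\varepsilon)$, and we let $\varepsilon\to0$.

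If $\kappa$ is concave, let the $\pi$-pairs be the links and the $\sigma$-pairs the gaps. If all links are zero, there is nothing to prove. Otherwise, remove the zero links one at a time, each time replacing the two adjacent gaps by the direct pair between their outer ends. The cost $\hat c$ is concave with $\hat c(0)=0$, hence subadditive, so this does not raise the true cost of the gaps. The remaining links are positive and still optimal. Lemmas 3 and 4 give $\sum_i\hat c(\ell_i)\le\Lambda_k\sum_i\hat c(g_i)$.

Thus $R_k=\Lambda_k$. For the last statement of the theorem, apply this bound to each layer and integrate, using Lemma 1. The matching lower bound holds because Cantor economies have a single layer. ∎

*Proof of Corollary 1.* Each layer has at most $2n-1$ pairs by Theorem 1 of BTWZ. This gives the upper bound.

For the lower bound, take one of the single-layer economies above, with at most $n$ workers and a unique optimal assignment, and normalize its mass to one. Use its points as the skill levels. Replace each atom by a normal component whose mean is below the atom and above the preceding level, if there is one.

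As the variances tend to zero, the discretized mixtures converge to the original distributions on the same finite set. Minimum costs converge, and every limit of optimal assignments is optimal. By uniqueness, the loss converges to that of the original economy. ∎

### A.5 Proof of Theorem 2

We use Descartes' rule of signs for exponential sums (Jameson, 2006). If $0<b_1<\dots<b_r$ and all $a_i\ne0$, then the number of real zeros of $s\mapsto\sum_ia_ib_i^s$, counted with multiplicity, is at most the number of sign changes in $(a_1,\dots,a_r)$.

**Lemma 5.** *Equal Mergers Are Extremal.* Let $c(d)=d^\zeta$, $u,v>0$, $g=\gamma(u,v)$, and $L=u+g+v$. Then

$$u^s+v^s-L^s\le\rho(s)g^s\quad\text{for }0\le s\le\zeta,\qquad\qquad u^s+v^s-L^s\ge\rho(s)g^s\quad\text{for }\zeta\le s\le1.$$

*Proof.* By homogeneity, we may take $g=1$. Let $u_0=1/\beta$ and $L_0=2u_0+1$. Then $\gamma(u_0,u_0)=1$ and $\rho(s)=2u_0^s-L_0^s$. If $u=v$, then $u=u_0$ and both statements are equalities. Assume $u\ne v$ and consider

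$$\psi(s)=u^s+v^s-L^s-\rho(s)=u^s+v^s+L_0^s-2u_0^s-L^s.$$

Both $u^s+v^s-L^s$ and $\rho(s)$ equal $1$ at $s=0$, equal $1$ at $s=\zeta$, and equal $-1$ at $s=1$. So $\psi$ vanishes at $0$, $\zeta$, and $1$.

Let $\bar u=(u+v)/2$. Strict concavity gives

$$\Delta(\bar u,\bar u,1)>\Delta(u,v,1)=0=\Delta(u_0,u_0,1).$$

Hence $\bar u>u_0$, and $L=2\bar u+1>L_0$. So $L$ is strictly the largest base in $\psi$, and its coefficient is negative. After equal bases are combined, at most one other coefficient is negative. The coefficients therefore have at most three sign changes.

By Descartes' rule, $0$, $\zeta$, and $1$ are the only zeros of $\psi$, and they are simple. Since $\psi$ is negative for large $s$, it is positive on $(\zeta,1)$ and negative on $(0,\zeta)$. ∎

Sum Lemma 5 over the mergers of a Cantor economy of length $L$. The lengths of the intermediate economies cancel, leaving

$$
\sum_{i=1}^k\ell_i^s\le L^s+\rho(s)\sum_{i=1}^{k-1}g_i^s\quad(0\le s\le\zeta),\qquad\quad
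\sum_{i=1}^k\ell_i^s\ge L^s+\rho(s)\sum_{i=1}^{k-1}g_i^s\quad(\zeta\le s\le1). \tag{9}
$$

Since $\rho(D)=0$, we obtain in particular

$$L^D\le\sum_i\ell_i^D. \tag{10}$$

**Lemma 6.** *Counting Long Pairs.* In a Cantor economy for $c(d)=d^\zeta$, let $N(t)$ be the number of pairs of the rotation with distance at least $t>0$. Then

$$N(t)\le\sum_i\min(1,\ell_i/t)^D.$$

*Proof.* We use induction over mergers. The case of one worker is immediate. A merger replaces two distances $u$ and $v$ in the rotations of its parts by $g$ and $L$, and leaves the other distances unchanged.

If $\max(u,v)\ge t$, this replacement does not increase the number of distances that are at least $t$, because $g<\min(u,v)$. The claim then follows by adding the bounds for the two parts.

If $\max(u,v)<t$, then all links and gaps are below $t$, and $N(t)$ is the indicator of $L\ge t$. By (10), $N(t)\le(L/t)^D\le\sum_i(\ell_i/t)^D$. ∎

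*Proof of Theorem 2.* By Theorem 1, we need only consider Cantor economies.

*Upper bounds.* If $q\le\zeta$, then (5) and (9) give $\hat C(\pi^+)\le\rho(q)\hat C(\pi^\circ)$. If $\zeta\le q<D$, they give $\hat C(\pi^+)\ge\rho(q)\hat C(\pi^\circ)$.

Let $q\ge D$, and let $a_1\ge a_2\ge\cdots$ be the distances in the rotation. Lemma 6 with $t=a_j$ gives $a_j^D\le j^{-1}\sum_i\ell_i^D$. With at most $k$ workers, Hölder's inequality yields

$$\hat C(\pi^\circ)\le\Big(\sum_i\ell_i^D\Big)^{q/D}\sum_{j=1}^kj^{-q/D}\le k^{q/D-1}\,\hat C(\pi^+)\sum_{j=1}^kj^{-q/D}.$$

The last sum is at most $1+\ln k$ if $q=D$, and at most $q/(q-D)$ if $q>D$.

*Lower bounds.* Start with one link of length $b$, and merge the economy with a copy of itself $m$ times. The result has $2^m$ links of length $b$ and total length $\lambda^mb$. For $0\le j<m$, it has $2^{m-1-j}$ gaps of length $\beta\lambda^jb$. Hence, for any true cost,

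$$\frac{\hat C(\pi^\circ)}{\hat C(\pi^+)}=\frac1{\hat c(b)}\Big(\sum_{j=0}^{m-1}2^{-j-1}\hat c(\beta\lambda^jb)+2^{-m}\hat c(\lambda^mb)\Big). \tag{11}$$

For $\hat c(d)=d^q$, put $r=\lambda^q/2=2^{q/D-1}$. Then (11) equals

$$\frac{\beta^q}2\sum_{j=0}^{m-1}r^j+r^m.$$

If $q<D$, this tends to $\beta^q/(2-\lambda^q)=1/\rho(q)$ as $m\to\infty$. This proves part 2, and taking reciprocals proves part 1.

If $q\ge D$, take $m=\lfloor\log_2k\rfloor$. The ratio equals $1+m\beta^D/2$ when $q=D$. It is at least $r^m\ge(k/2)^{q/D-1}$ when $q>D$. ∎

### A.6 Proof of Theorem 3

Suppose $\kappa$ is concave. In a merger, let $w=\min(u,v)$. Monotonicity of $\Delta$ gives $g=\gamma(u,v)\ge\gamma(w,w)=\beta w$. Since $\kappa$ is concave with $\kappa(0)=0$, we have $\hat c(g)\ge\kappa(\beta^\zeta w^\zeta)\ge\beta^\zeta\hat c(w)$. Therefore

$$\hat c(u)+\hat c(v)-\hat c(u+g+v)\le\hat c(w)\le\beta^{-\zeta}\hat c(g).$$

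Summing over mergers gives

$$\hat C(\pi^+)\le\hat c(L)+\beta^{-\zeta}\sum_{i<k}\hat c(g_i)\le\beta^{-\zeta}\hat C(\pi^\circ).$$

Part 1 now follows from Theorem 1.

Suppose $\kappa$ is convex. The set of $u\in(0,1)$ with $bu^{-1/D}\ge t$ has measure $\min(1,b/t)^D$. By Lemma 6 and Tonelli's theorem, every Cantor economy satisfies

$$\hat C(\pi^\circ)=\int_0^\infty N(t)\,\mathrm d\hat c(t)\le\sum_i\int_0^1\hat c\big(\ell_iu^{-1/D}\big)\,\mathrm du\le I\,\hat C(\pi^+).$$

Hence $R_\infty\le I$ by Theorem 1.

For the lower bound, letting $m\to\infty$ in (11) gives

$$\sum_{j\ge0}2^{-j-1}\hat c(\beta\lambda^jb)\le R_\infty\,\hat c(b)\qquad\text{for every }b>0.$$

Let $j_0$ be the smallest integer with $\beta\lambda^{j_0}\ge1$. Then $j_0\ge1$ and $2^{j_0}=\lambda^{j_0D}<2\beta^{-D}$. On the interval $2^{-i}<u\le2^{1-i}$ we have $u^{-1/D}\le\lambda^i\le\beta\lambda^{i+j_0}$. Therefore

$$\int_0^1\hat c\big(bu^{-1/D}\big)\,\mathrm du\le\sum_{i\ge1}2^{-i}\hat c(\beta\lambda^{i+j_0}b)\le2^{j_0+1}R_\infty\,\hat c(b)\le4\beta^{-D}R_\infty\,\hat c(b).$$

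Dividing by $\hat c(b)$ and taking the supremum over $b$ completes the proof. ∎

### A.7 Proof of Proposition 4

In a layer with at most $k$ pairs, positive sorting matches the endpoints of disjoint intervals, of lengths $\ell_i$. The numbers of workers and jobs to the left of any interior point of these intervals differ by one. So every assignment of the layer has a pair that passes over that point, and its distances sum to at least $\sum_i\ell_i$.

By subadditivity and concavity of $d^q$, every one-to-one assignment of the layer has true cost at least

$$\Big(\sum_i\ell_i\Big)^q\ge k^{q-1}\sum_i\ell_i^q.$$

The minimum true cost of a layer is attained by a one-to-one assignment, so Lemma 1 gives the upper bound.

For the lower bound, take $x_1<z_1<\dots<x_k<z_k$ with $z_i-x_i=1$ and $x_{i+1}-z_i=\varepsilon$. Positive sorting has true cost $k$, while the true cost of the rotation tends to $k^q$ as $\varepsilon\to0$.

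Finally, rescale this economy by a factor $a>0$, which leaves ratios of true costs unchanged. Under the asymmetric cost, positive sorting costs $ka^{\zeta_p}/\zeta_p$. Every other one-to-one assignment has an overqualified worker and costs at least $(a\varepsilon)^{\zeta_u}/\zeta_u$. Positive sorting is therefore uniquely optimal for large $a$ if $\zeta_u>\zeta_p$, and for small $a$ if $\zeta_u<\zeta_p$. ∎
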